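# Altitude Sickness: Sharp Bounds on the Bias of Single-Layer Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Poisson topic model with equal document lengths, dropout leaves the Bayes decision boundary unchanged. This has been read as evidence that dropout adds little bias to a linear classifier when that boundary is nearly linear. We determine the worst-case bias and find that it is large. If the best linear classifier has error $\epsilon$, dropout at rate $\delta$ can converge to a classifier with error of order $\epsilon^{1/\lceil 1/(1-\delta)\rceil}$, and this order is sharp. Deleting one word in a hundred can therefore turn $\epsilon$ into $\sqrt\epsilon$. This happens even when the Bayes rule is linear on all but an exponentially small fraction of documents, and it persists, up to logarithms, for logistic regression with a recalibrated intercept. We also find the exact worst case when $1/(1-\delta)$ is an integer, and at every rate when the weights are well-balanced.

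## 1 Introduction

Dropout [1] regularizes a classifier by deleting random parts of its training examples. Wager, Fithian, Wang and Liang [2] studied it for document classification under a Poisson topic model, and gave a two-part account of its success. First, thinned documents are harder to classify than whole ones, and training on them multiplies the exponent in the excess risk bound by $1/(1-\delta)$. They called this altitude training. Second, thinning preserves the Bayes decision boundary.

The first part compares the trained classifier with $h^*_\delta$, the best linear rule for thinned documents. It is useful only if $h^*_\delta$ is nearly as good on whole documents as the best linear rule $h^*$. The authors of [2] note that the second part does not rule out such bias, but infer from it that the bias is negligible if the Bayes boundary is almost linear.

This paper asks what guarantee on the bias is possible. A classifier trained at altitude guards against mistakes that would rarely occur at sea level, and it will give up a rare topic in order to do so. We compute how much this can cost.

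**Main Result.** Let $\operatorname{Err}$ denote the error rate on whole documents. We show that, over all Poisson topic models,

$$
\sup_{\operatorname{Err}(h^*)\le\epsilon}\operatorname{Err}(h^*_\delta)=\Theta\big(\epsilon^{1/k}\big),\qquad k=\Big\lceil\frac1{1-\delta}\Big\rceil, \tag{1}
$$

with constants depending only on $\delta$. The exponent is a staircase: it is $1$ without dropout, $1/2$ for every $\delta\in(0,1/2]$, $1/3$ for $\delta\in(1/2,2/3]$, and so on.

The lower bound uses three words and five topics of equal average length $\lambda$. Its Bayes rule is linear outside an event of probability $e^{-c\lambda}$. Thus the inference from a nearly linear boundary to a small bias fails, although no theorem of [2] is contradicted.

In two settings we find the supremum exactly. The first is when $1/(1-\delta)$ is an integer. The second is when documents are long and the weights are well-balanced in the sense of [2]; there the staircase is replaced by the exponent $1-\delta$. At the usual rate $\delta=1/2$, the worst cases are as follows.

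| | All linear rules | Well-balanced rules |
|---|---|---|
| Largest $\operatorname{Err}(h^*_\delta)$ for small $\epsilon$ | $2\sqrt\epsilon-\epsilon$ | $\approx1.107\,\Phi(\Phi^{-1}(\epsilon)/\sqrt2)$ |
| Its value at $\epsilon=1\%$ | $19\%$ | $\approx5.5\%$ |
| Largest bias $\operatorname{Err}(h^*_\delta)-\operatorname{Err}(h^*)$ | $1/2$ | $\approx0.107$ |

The upper bounds have short proofs. The work lies in the examples, where we must show that dropout prefers a bad classifier to every other linear rule.

**Other perspectives on the bias of dropout.** Wager, Fithian and Liang [3] extended the invariance of the Bayes boundary to Lévy processes, and recommended recalibrating the intercept on uncorrupted data. The closest negative results are those of Helmbold and Long [4], who gave separable distributions on which logistic regression with blankout dropout has constant error. Their examples concern a convex surrogate outside the Poisson model. Ours hold for the zero-one loss itself, in a model where dropout provably preserves the class probabilities. Kou, Wang and Meka [5] determined the sample complexity of learning large-margin halfspaces from erased examples, which is a question about arbitrary learners. We know of no earlier worst-case bound on the bias in the model of [2].

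Several of our tools have precedents. A simulation in [2, Figure 2a] shows dropout discounting a rare topic. Rare points with high leverage are a standard device in lower bounds for convex surrogates [6, 7]. Our general upper bound uses the fourth moment method [8]. Our use of random scales is in the spirit of the multi-scale gap instances of [9].

## 2 Dropout and Its Bias in Topic Models

**The Poisson Topic Model.** We work in the model of [2], with labels $y\in\{\pm1\}$. A label and a topic $\tau$ are drawn from some joint distribution. Given both, the word counts $x_1,\dots,x_d$ are independent, with $x_j\sim\operatorname{Poisson}(\lambda^{(\tau)}_j)$. We write $|x|=\sum_jx_j$ and $\lambda=\inf_\tau\|\lambda^{(\tau)}\|_1$.

We call a model *equal-length* if it has finitely many topics and $\|\lambda^{(\tau)}\|_1=\lambda$ for all of them. All our examples are of this kind.

**Binomial Dropout.** Fix $\delta\in(0,1)$, and set $p=1-\delta$ and $k=\lceil1/p\rceil$. Dropout keeps each occurrence of a word independently with probability $p$, producing a thinned document $\tilde x$. Let $x(t)$ be a Poisson process with rates $\lambda^{(\tau)}$, so that we may take $x=x(1)$ and $\tilde x=x(p)$. In an equal-length model, $\mathbb P[y=1\mid\tilde x=v]=\mathbb P[y=1\mid x=v]$ [2, Proposition 4].

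**The Bias.** A linear classifier is a rule $h(x)=\operatorname{sgn}(w\cdot x)$, where $\operatorname{sgn}(0)=-1$. Its two error rates are

$$\operatorname{Err}(h)=\mathbb P[h(x)\ne y],\qquad \operatorname{Err}_\delta(h)=\mathbb P[h(\tilde x)\ne y].$$

Until Section 5, $\mathcal H$ is the class of all linear classifiers. Define

$$\mathrm{OPT}=\inf_{\mathcal H}\operatorname{Err},\qquad \tilde\eta(h)=\operatorname{Err}_\delta(h)-\inf_{\mathcal H}\operatorname{Err}_\delta .$$

The bias is $\operatorname{Err}(h^*_\delta)-\mathrm{OPT}$, where $h^*_\delta$ minimizes $\operatorname{Err}_\delta$. A minimizer need not exist or be unique, so we state upper bounds for every $h\in\mathcal H$ in terms of $\tilde\eta(h)$. A lower bound $\operatorname{Err}(h^*_\delta)\ge a$ will mean that *every* $h\in\mathcal H$ with sufficiently small $\tilde\eta(h)$ has error at least $a$.

By VC theory, the dropout empirical risk minimizer has $\tilde\eta\to0$ in probability as the sample grows. Both kinds of bound therefore apply to it.

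## 3 Altitude Sickness: The Worst-Case Exponent

We first compare the two error rates of a fixed classifier, with no assumption on its weights or on the topics. All proofs are in the appendix.

**Theorem 1.** *There are constants $c_\delta,C_\delta>0$ such that, in every Poisson topic model, every linear classifier satisfies*

$$c_\delta\operatorname{Err}_\delta(h)^k\le\operatorname{Err}(h)\le\frac4{p\delta}\operatorname{Err}_\delta(h).$$

*Consequently, $\operatorname{Err}(h)\le C_\delta\big(\mathrm{OPT}^{1/k}+\tilde\eta(h)\big)$.*

The rounding in $k$ may look like an artifact of the proof. Our main example shows that it is necessary.

**Theorem 2.** *Let $0<\epsilon\le(p/160)^k$. For all large $\lambda$, there is an equal-length model with three words and five topics such that:*

*(a) Some linear classifier has error at most $\epsilon$ and agrees with the Bayes rule outside an event of probability $e^{-c\lambda}$, where $c=c(\delta,\epsilon)>0$.*

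*(b) $\operatorname{Err}(h^*_\delta)\ge p\,\epsilon^{1/k}/1000$.*

*Part (b) remains true if an intercept is fitted during training and replaced by any value at test time.*

Theorems 1 and 2 give (1). Words whose rates do not depend on the topic act as a random intercept, so the example can be padded to any dimension.

**The Intuition behind Theorem 2.** Suppose that a misleading word occurs in negative documents at a small rate $\mu$. The frequent words contribute an almost deterministic score, just large enough to outvote $k-1$ occurrences of it. The error is then of order $\mu^k$.

Dropout shrinks the deterministic score by the factor $p$, but a surviving occurrence of the misleading word keeps its full weight. Since $(k-1)p<1$, one occurrence now causes a mistake, and the error on thinned documents is of order $\mu$. Dropout responds by lowering the weight of that word. In doing so it gives up a positive topic in which the word is frequent, and whose probability is a small multiple of $\mu$.

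Preserving the Bayes boundary does not prevent this. The boundary is linear among documents of length near $\lambda$, but dropout trains on documents of length near $p\lambda$.

**Dropout for Logistic Regression.** The same construction applies to the loss used in practice.

**Corollary 3.** *For small $\epsilon$ and large $\lambda$, there is an equal-length model satisfying Theorem 2(a) with the following properties. Every near-minimizer of the logistic risk has error $O(\epsilon\log(1/\epsilon))$. Every near-minimizer of the dropout logistic risk has error $\Omega(\epsilon^{1/k}/\log^2(1/\epsilon))$, however its intercept is recalibrated. The constants depend only on $\delta$.*

**Light Dropout.** Theorem 2 implies that the worst-case bias does not vanish as $\delta\to0$. If we ask for neither (a) nor robustness to recalibration, we can make it substantial.

**Proposition 4.** *For every $\delta\in(0,1)$, the supremum of the bias over equal-length models with three words is at least $1/(2e)\approx0.18$.*

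## 4 An Exact Bound for the Bias

When $1/p$ is an integer, a whole document is, given its topic, a sum of $k$ independent thinned ones. In this case we can replace (1) with an identity.

**Theorem 5.** *Suppose that $p=1/k$. In every Poisson topic model, every linear classifier satisfies*

$$\operatorname{Err}(h)\le1-\big(1-\mathrm{OPT}^{1/k}-\tilde\eta(h)\big)_+^k .$$

*Conversely, for $0<\epsilon\le2^{-k}$ and $\zeta>0$, there is an equal-length model with*

$$\mathrm{OPT}\le\epsilon\quad\text{and}\quad\operatorname{Err}(h^*_\delta)\ge1-(1-\epsilon^{1/k})^k-\zeta.$$

*The supremum of the bias over all models is $1-2^{1-k}$.*

At $\delta=1/2$, the best linear rule can have error $25\%$ while dropout converges to a rule with error arbitrarily close to $75\%$.

The proof needs two classifiers that are almost tied on thinned documents. On whole documents, the first improves as much as possible and the second deteriorates as much as possible. The difficulty is that some combination of the two, or a shifted threshold, would ordinarily beat both.

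We prevent this by drawing word frequencies at random, widely separated scales. Whatever weights are chosen, one term of the score then nearly always dominates the rest. Every linear classifier is reduced to a mixture of the two given classifiers, their negatives, and constants.

## 5 The Bias with Well-Balanced Weights

The examples so far let a single occurrence of a word decide the prediction. Assumption 1 of [2] excludes this. Let $\mathcal H_\kappa$ consist of the linear classifiers whose scores have nonzero variance and satisfy

$$\max_jw_j^2\sum_j\lambda^{(\tau)}_j\le\kappa\sum_j\lambda^{(\tau)}_jw_j^2$$

in every topic. In this section $\mathcal H=\mathcal H_\kappa$. With $\Phi$ the Gaussian distribution function, define

$$G(v)=\Phi\big(\sqrt p\,\Phi^{-1}(v)\big),\qquad R=\max_{z\in\mathbb R}\frac{\Phi(z)}{\Phi(\sqrt p\,z)}\in(1,2).$$

Let $\bar G$ be the least concave majorant of $G$ on $[0,1]$, extended by $\bar G(v)=1$ for $v>1$. The function $G$ is concave on $[0,1/2]$ and has infinite slope at $0$. For small $\epsilon$ we therefore have

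$$\bar G(\epsilon)=G(\epsilon)=\Theta\big(\epsilon^{1-\delta}\log^{-\delta/2}(1/\epsilon)\big).$$

**Theorem 6.** *Let $\beta=4\sqrt{\kappa/(p\lambda)}$. In every Poisson topic model, every $h\in\mathcal H_\kappa$ satisfies*

$$\operatorname{Err}(h)\le R\,\big(\bar G(\mathrm{OPT}+\beta)+\tilde\eta(h)\big)+5\beta.$$

*Conversely, for $0<\epsilon\le1-R/2$ and $\zeta>0$, there is a $\kappa$ such that, for all large $\lambda$, some equal-length model with five words has*

$$\mathrm{OPT}\le\epsilon\quad\text{and}\quad\operatorname{Err}(h^*_\delta)\ge R\,\bar G(\epsilon)-\zeta.$$

*As $\lambda\to\infty$ and then $\kappa\to\infty$, the supremum of the bias tends to $R-1$.*

Thus altitude training raises the excess risk to the power $1/(1-\delta)$, but it can raise the approximation error to the reciprocal power $1-\delta$. Balance does restore continuity at $\delta=0$, since $R-1\approx0.147\,\delta$ for small $\delta$.

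A large $\kappa$ is needed only to attain the exact constant. The order of magnitude is attained with $\kappa=4$ and an asymptotically linear Bayes boundary.

**Proposition 7.** *For small $\epsilon$ and large $\lambda$, there is an equal-length model with three words in which every nonzero weight vector gives a rule in $\mathcal H_4$, and the following hold. Some linear classifier has error at most $\epsilon$ and agrees with the Bayes rule with probability tending to $1$ as $\lambda\to\infty$. Yet $\operatorname{Err}(h^*_\delta)\ge c\,G(\epsilon)$, where $c>0$ depends only on $\delta$.*

## 6 Discussion

**What Controls the Bias.** Let $\operatorname{Err}_{\min}$ be the error of the best rule that sees the topic. Apply inequality (3) below to the likelier label of each topic, and average with weights $|2\mathbb P[y=1\mid\tau]-1|$. This gives

$$\operatorname{Err}(h)-\operatorname{Err}_{\min}\le\frac4{p\delta}\big(\operatorname{Err}_\delta(h)-\operatorname{Err}_{\min}\big).$$

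Assumption 3 of [2] makes the right-hand side $O(1/\sqrt\lambda)$ at $h^*_\delta$. That separation assumption therefore suffices on its own for a small bias. Theorem 2 and Proposition 7 show that it cannot be replaced by near-linearity of the Bayes boundary.

**Conclusion.** We have found the worst-case exponent for the error of dropout at every rate, and the exact worst case at integer $1/(1-\delta)$ and for well-balanced weights. Our examples limit what the topic model can guarantee. They are not meant to resemble real corpora, and the one behind Theorem 5 needs extremely long documents. The exact constants at non-integer $1/(1-\delta)$ remain open for unrestricted weights, including the limit of the worst-case bias as $\delta\to0$.

## A Technical Results

### A.1 The General Upper Bound

**Proof of Theorem 1.** Fix $h$, a topic and a label. Let $e(t)$ be the probability, given the topic, that $h(x(t))$ differs from that label. Both decision regions of $h$ are closed under addition, and $x(t)$ has independent stationary increments. Hence

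$$e(s+t)\ge e(s)e(t),\qquad 1-e(s+t)\ge(1-e(s))(1-e(t)). \tag{2}$$

We claim also that

$$e(st)\ge\tfrac14s(1-s)\,e(t)\qquad\text{for }0<s<1. \tag{3}$$

Condition on $x(t)$, and let $a_1,\dots,a_N$ be the weights of its word occurrences. Then $w\cdot x(st)=s\,w\cdot x(t)+Y$, where $Y=\sum_ia_i(\xi_i-s)$ and the $\xi_i$ are independent Bernoulli($s$) variables. Put $v=s(1-s)$. It suffices to show that each of $Y\ge0$ and $Y\le0$ has probability at least $v/4$.

This is trivial if all the $a_i$ vanish, so normalize $\sum_i a_i^2=1$. Then $\mathbb EY^2=v$ and $\mathbb EY^4\le\max\{v(1-3v),3v^2\}\le v$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge(\mathbb EY^2)^3/\mathbb EY^4\ge v^2$. Since $Y$ is centered,

$$v/2\le\mathbb EY_+\le\sqrt{v\,\mathbb P[Y>0]}.$$

The same holds for $-Y$, which proves (3).

Taking $t=1$ and $s=p$ in (3) gives $e(1)\le4e(p)/(p\delta)$. Next write $1=(k-1)p+sp$ with $s\in(0,1]$. By (2) and (3), $e(1)\ge c_\delta e(p)^k$, where $c_\delta=s(1-s)/4$ if $s<1$ and $c_\delta=1$ if $s=1$.

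Averaging over $(\tau,y)$ and using Jensen's inequality proves the two inequalities of the theorem. The first implies $\inf\operatorname{Err}_\delta\le(\mathrm{OPT}/c_\delta)^{1/k}$, and the second then gives the last claim. ∎

### A.2 The Three-Word Examples

The words are $A$, $B$ and $F$. Fix $K\ge1$. For $a\ge0$ and $-1<\theta\le K$, the topic with parameters $(a,\theta)$ has rates

$$\big(a,\ s\lambda,\ (1-s)\lambda-a\big),\qquad s=\frac{1+\theta}{4K}.$$

Define the linear form $Z(x)=(4Kx_B-|x|)/\lambda$ and the classifier $g(x)=\operatorname{sgn}(x_A-Z(x))$. Under this topic, $Z(x(t))$ has mean $t\theta$ and variance $O(1/\lambda)$. The forms $x_A$, $Z$ and $|x|$ span all linear scores. Limits are taken as $\lambda\to\infty$ with the other parameters fixed.

For Theorem 2, set

$$\gamma=\frac{1/p-(k-1)}4\in(0,\tfrac14],\qquad \rho=p(k-1+3\gamma)<1,\qquad r=\rho^{-1/2},\qquad \nu=\frac{\log r}{r-1}.$$

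Note that $\nu<1<r\nu<r$. Let $\mu=(\epsilon/3)^{1/k}\le p/160$ and $0<m\le1/4$. The topics are as follows.

| Topic | Label | Mass | $a$ | $\theta$ |
|---|---|---|---|---|
| 1 | $+$ | $1$ | $0$ | $-\gamma$ |
| 2 | $-$ | $1$ | $\mu$ | $k-1+\gamma$ |
| 3 | $+$ | $4\mu^k$ | $1$ | $k-1+\gamma$ |
| 4 | $+$ | $m$ | $r\nu K$ | $K$ |
| 5 | $-$ | $m$ | $\nu K$ | $K$ |

Topic probabilities are the masses divided by their sum $W\in[2,3]$. By Poisson tail bounds, we can choose $K\in\mathbb N+\frac12$ of size $O_\delta(\log(1/\mu))$ such that

$$\sqrt\rho\,K\le K-k,\quad \mathbb P\big[\operatorname{Poisson}(r\nu K)\notin(K,rK]\big]\le\mu^{3k},\quad \mathbb P\big[\operatorname{Poisson}(\nu K)>K\big]\le\mu^{3k}. \tag{4}$$

The key step is that no weight vector does well at both document lengths.

**Lemma 8.** *For large $\lambda$, the following holds for all $w\in\mathbb R^3$ and $b,b'\in\mathbb R$. If $\operatorname{sgn}(w\cdot\tilde x+b)$ has error at most $p\mu/20$, then $\operatorname{sgn}(w\cdot x+b')$ has error at least $m/12$.*

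*Proof.* Write $w\cdot x=ux_A-vZ(x)+v'|x|$. We compare documents of the same length, so that the last term and the intercept cancel. Call a document $x(t)$ *typical* if $|Z(x(t))-t\theta|\le p\gamma/2$.

We condition on a topic, and sometimes also on $x_A=0$ or $x_A=1$. Under each such law, the document is typical with probability $1-o(1)$, and its length is within $o(1)$ of $\operatorname{Poisson}(t\lambda)$ in total variation. Hence, for large $\lambda$, two events that have probability at least $0.6$ under two such laws contain typical documents of a common length.

On thinned documents, consider three conditions: topic 1, topic 2 with $\tilde x_A=0$, and topic 2 with $\tilde x_A=1$. Each has probability at least $p\mu/4$, so under each the classifier is correct with probability at least $4/5$. Matching the first condition with each of the other two gives

$$v\Delta_0>0\quad\text{and}\quad v\Delta_1>u,$$

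where $\Delta_0,\Delta_1\in(0,\rho]$ are the differences in $Z$. Therefore $v>0$ and $u<\rho v$.

Now suppose that the error on whole documents is below $m/12$. Under topic 4, the classifier is correct and $x_A\le rK$ with probability at least $3/4-\mu^{3k}$. Under topic 2 with $x_A=0$, it is correct with probability at least $3/4$. Matching these two events gives $ux_A>v(K-k)$ for some $0\le x_A\le rK$. But $ux_A\le\rho vrK=v\sqrt\rho\,K$, which contradicts (4). ∎

**Proof of Theorem 2.** We prove (a) for every $m\le1/4$. The limiting error of $g$ is at most

$$\big(\mu^k/k!+4\mu^k+2m\mu^{3k}\big)/2<3\mu^k=\epsilon.$$

Let $\mathcal T$ be the event that $x_B/\lambda$, $x_F/\lambda$ and $|x|/\lambda$ lie within a small fixed tolerance of $s$, $1-s$ and $1$. Its complement has probability $e^{-\Omega(\lambda)}$. Every $\theta$ in the table is at distance at least $\gamma$ from the integers, so $g=\operatorname{sgn}(x_A-\theta)$ on $\mathcal T$.

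Suppose that $\theta$ is revealed along with $x$. The likelihood ratio of two topics that share $\theta$ is

$$\Big(\frac a{a'}\Big)^{x_A}\Big(\frac{(1-s)\lambda-a}{(1-s)\lambda-a'}\Big)^{x_F}.$$

On $\mathcal T$, the last factor is as close to $e^{a'-a}$ as we like, if the tolerance is small and $\lambda$ is large. Up to this approximation, the posterior odds of $y=+1$ at the three values of $\theta$ are

$$\infty,\qquad 4e^{\mu-1}\mu^{k-x_A},\qquad r^{x_A-K}.$$

In each case the odds favor $g(x)$ and are bounded away from $1$. So $\mathbb P[y=g(x)\mid x,\theta]\ge\frac12+\alpha$ on $\mathcal T$, for some $\alpha>0$ independent of $\lambda$. For the Bayes rule $h_B$, it follows that

$$0\ge\operatorname{Err}(h_B)-\operatorname{Err}(g)\ge2\alpha\,\mathbb P[h_B\ne g,\ \mathcal T]-\mathbb P[\mathcal T^c].$$

This proves (a).

For (b), take $m=p\mu/40$. In the limit, the rule $\operatorname{sgn}(-Z)$ errs only on topics 3 and 4. Its limiting dropout error is at most $(4\mu^k+m)/2\le p\mu/40$. Lemma 8 therefore applies to every near-minimizer of the dropout error, with or without an intercept. It gives test error at least $m/12\ge p\,\epsilon^{1/k}/1000$. ∎

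**Proof of Corollary 3.** The loss $\ell(z)=\log_2(1+e^{-z})$ is Lipschitz, and

$$\mathbb I\{z\le0\}\le\ell(z)\le\min\{2e^{-z},\,1+2|z|\}.$$

Since $Z(x(t))\to t\theta$ in $L^1$, we may compute limiting risks with $t\theta$ in place of $Z$.

On thinned documents, use the score $-MZ$ with $M=2\log(1/\mu)/(p\gamma)$. Its limiting risk is at most $2\mu^2+(4\mu^k+m)(1+2MK)$. Take $m=c\mu/\log^2(1/\mu)$ for a small $c=c(\delta)$. For small $\mu$ this risk is below $p\mu/40$. The logistic risk bounds the error rate, so Lemma 8 applies to every near-minimizer and gives error at least $m/12$.

On whole documents, use the score $M'(x_A-Z)$ with $M'=k\log(1/\mu)/\gamma$. Correctly classified documents contribute at most $2\mu^k$ to the limiting risk. The others contribute at most

$$\mathbb E\big[(1+2M'|x_A-\theta|)\,\mathbb I\{\operatorname{sgn}(x_A-\theta)\ne y\}\big]=O(M'\mu^k).$$

For topic 2, this estimate uses $\mathbb E[x_A\mathbb I\{x_A\ge k\}]\le\mu^k$. For topic 3 it uses the mass $4\mu^k$, and for topics 4 and 5 it uses (4) and the Cauchy–Schwarz inequality. Every near-minimizer thus has error $O(\epsilon\log(1/\epsilon))$. ∎

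**Proof of Proposition 4.** Fix $\theta_0\in(1,1/p)$, and now choose $\gamma\in(0,\frac12)$ with $(\theta_0-\gamma)(1-2\gamma)>1$. For small $m$ and large $K$, use four topics with (label, mass, $a$, $\theta$) equal to

$$(+,1,1,\theta_0),\quad(-,1,0,\theta_0),\quad(-,m,0,\gamma),\quad(-,m,(1-\gamma)K,K).$$

Consider thinned documents in the limit. On the last two topics, $g$ errs with probability $e^{-\Omega(K)}$. On the first two, it predicts $+1$ exactly when $\tilde x_A\ge1$, in which case only the first topic is possible. Given $\tilde x_A=0$, the first two topics are asymptotically indistinguishable, and the second is likelier by the factor $e^p$. Hence, uniformly in $h$,

$$\operatorname{Err}_\delta(h)-\operatorname{Err}_\delta(g)\ge\tanh(p/2)\,\mathbb P[h(\tilde x)\ne g(\tilde x)]-e^{-\Omega(K)}-o(1).$$

The following four events have probabilities bounded below independently of large $K$:

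- the second topic;
- the first topic with $\tilde x_A=1$;
- the third topic;
- the fourth topic with $(1-2\gamma)pK\le\tilde x_A<pK$.

We can therefore fix $K$ and $\eta_0>0$ so that, for large $\lambda$, any $h$ with $\tilde\eta(h)\le\eta_0$ agrees with $g$ on at least half of each event.

Take any sequence of such classifiers as $\lambda\to\infty$. Write their scores as $ux_A-vZ-v'|x|/\lambda$ with $(u,v,v')$ a unit vector, and pass to a convergent subsequence. The limiting score at time $t$ is $ux_A-tT(\theta)$, where $T(\theta)=v\theta+v'$. The four events give

$$0\le pT(\theta_0)\le u,\qquad T(\gamma)\ge0,\qquad T(K)\ge(1-2\gamma)Ku.$$

If $u=0$, these force $T\equiv0$, contrary to the normalization. So $u>0$, and interpolating between $\gamma$ and $K$ gives $T(\theta_0)\ge(\theta_0-\gamma)(1-2\gamma)u>u$.

Whole documents from the first topic with $x_A\le1$ are thus misclassified in the limit, which costs $2e^{-1}/(2+2m)$. The rule $\operatorname{sgn}(x_A-|x|/(2\lambda))$ has limiting error at most $(e^{-1}+m)/(2+2m)$. Letting $m\to0$ finishes the proof. ∎

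### A.3 Models with Only Two Useful Classifiers

Write $C_t(h)=\mathbb E[y\,h(x(t))]$, which is one minus twice the error at time $t$. Given error curves $e_1(t)$ and $e_2(t)$, put $c_i=1-2e_i$.

We call a model a *$\zeta$-lock* for these curves if two conditions hold. First, every linear classifier $h$ has coefficients with $|\alpha_1|+|\alpha_2|\le1$ such that

$$|C_t(h)-\alpha_1c_1(t)-\alpha_2c_2(t)|\le\zeta\qquad\text{for both }t=p\text{ and }t=1.$$

Second, some linear classifiers $g_1$ and $g_2$ have coefficients $(1,0)$ and $(0,1)$.

**Lemma 9.** *Suppose that $e_2(p)<e_1(p)\le1/2$. In a $\zeta$-lock, for any class $\mathcal H$ of linear classifiers containing $g_1$ and $g_2$,*

$$\mathrm{OPT}\le e_1(1)+\zeta\quad\text{and}\quad\operatorname{Err}(h^*_\delta)\ge e_2(1)-O(\zeta).$$

*The constant depends only on $e_1(p)-e_2(p)$.*

*Proof.* The first claim follows by using $g_1$. For the second, let $\tilde\eta(h)\le\zeta$. Then $C_p(h)\ge C_p(g_2)-2\zeta$, so

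$$c_2(p)-4\zeta\le\alpha_1c_1(p)+\alpha_2c_2(p)\le(1-\alpha_2)c_1(p)+\alpha_2c_2(p).$$

Thus $|\alpha_1|\le1-\alpha_2=O(\zeta)$, and $C_1(h)=c_2(1)+O(\zeta)$. ∎

**Lemma 10.** *For all $\mu_1,\mu_2,\zeta>0$, there is an equal-length $\zeta$-lock for $e_1(t)=e^{-t\mu_1}$ and $e_2(t)=1-e^{-t\mu_2}$.*

*Proof.* **The model.** Choose a large even $D$, then a large integer $J$, and then a large $Q$. There are two blocks of words $(i,j)$, with $i\in\{1,2\}$ and $1\le j\le D+1$, and one filler word.

Draw $(s_1,s_2)$ uniformly from the pairs in $\{1,\dots,D\}^2$ of equal parity, and set $y=(-1)^{s_1}$. Independently, draw i.i.d. gaps $\Gamma_{ij}$ uniformly from $\{1,\dots,J\}$, and put $T_{ij}=\sum_{l<j}\Gamma_{il}$. These draws form the topic. Word $(i,j)$ has rate

$$Q^{T_{i,s_i+1}-T_{ij}}\ \text{ if }j\le s_i,\qquad \mu_i\ \text{ if }j=s_i+1,\qquad 0\ \text{ otherwise.}$$

The filler brings every topic to a common length $\lambda\ge Q$. We call $(i,s_i+1)$ the *last word* of block $i$. It is present at time $t$ with probability $q_i=1-e^{-t\mu_i}$, independently of the topic.

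Every linear score can be written as $\sum_{i,j}u_{ij}x_{ij}+v|x|/\lambda$. We regard each term as a coefficient times a random multiplier. The coefficients are $v$ and the numbers $u_{ij}Q^{T_{i,s_i+1}-T_{ij}}$ for $j\le s_i+1$. Apart from those of absent last words, all multipliers lie in $[p/2,\log Q]$ with probability $1-o(1)$ as $Q\to\infty$. This event does not depend on the classifier. On it, for large $Q$, a present coefficient that exceeds all other present coefficients in modulus by a factor $Q^{1/4}$ determines the prediction.

**Comparisons within a block.** The ratio of two nonzero numbers $|u_{ij}|Q^{-T_{ij}}$ in the same block lies in $(Q^{-1/2},Q^{1/2})$ with probability at most $1/J$. To see this, condition on all but one of the gaps between them. Discarding probability $O(D^2/J)$, we fix gaps for which no such pair exists.

Let $U_i(n)$ be the number of largest modulus among $u_{ij}Q^{-T_{ij}}$, $j\le n$. Put

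$$\sigma_i(n)=\operatorname{sgn}U_i(n),\qquad V_i(n)=Q^{T_{in}}|U_i(n)|,$$

so that $V_i(n+1)\ge QV_i(n)$. The leading present coefficient of block $i$ has sign $\sigma_i(s_i+1)$ if the last word is present, and $\sigma_i(s_i)$ if it is absent. In both cases its modulus lies in $[V_i(s_i),V_i(s_i+1)]$.

**Comparisons between blocks.** For $V_i(s)>0$, define

$$I_i(s)=\big[Q^{-1/4}V_i(s),\ Q^{1/4}V_i(s+1)\big].$$

A point lies in at most two of these intervals from each block. If two intervals meet, one contains the right endpoint of the other. Hence only $O(D)$ pairs $(s_1,s_2)$ have an overlap among $I_1(s_1)$, $I_2(s_2)$ and $\{|v|\}$. We discard these pairs, and also the $O(D)$ pairs with $V_i(s_i)=0<V_i(s_i+1)$ for some $i$. This costs probability $O(1/D)$.

Let $L(s_1,s_2)\in\{0,1,2\}$ index the largest of $|v|$, $V_1(s_1+1)$ and $V_2(s_2+1)$, with ties going to the smaller index. On the remaining pairs, block $i$ determines the prediction if $L=i$, and the prediction is $\operatorname{sgn}(v)$ if $L=0$. Up to $O(1/D)+o(1)$, the correlation given the gaps is therefore

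$$\operatorname{sgn}(v)\,\mathbb E\big[y\,\mathbb I\{L=0\}\big]+\sum_{i=1}^2\mathbb E\Big[y\,\mathbb I\{L=i\}\big(q_i\sigma_i(s_i+1)+(1-q_i)\sigma_i(s_i)\big)\Big]. \tag{5}$$

**Shifting the topic.** The map $(s_1,s_2)\mapsto(s_1+1,s_2+1)$ reverses $y$ and changes the law of the pair by $O(1/D)$ in total variation. Each indicator $\mathbb I\{L=l\}$ is monotone in each coordinate, so the shift changes $L$ at only $O(D)$ pairs. It follows that $\mathbb E[y\,\mathbb I\{L=0\}]=O(1/D)$, and that

$$\mathbb E\big[y\,\mathbb I\{L=i\}\sigma_i(s_i)\big]=-a_i+O(1/D),\qquad\text{where } a_i=\mathbb E\big[y\,\mathbb I\{L=i\}\sigma_i(s_i+1)\big].$$

So (5) equals $\sum_i(2q_i-1)a_i+O(1/D)$, which is $a_1c_1(t)-a_2c_2(t)+O(1/D)$. The $a_i$ do not depend on $t$, and $|a_1|+|a_2|\le1$. Averaging $(a_1,-a_2)$ over the gaps gives the coefficients $(\alpha_1,\alpha_2)$. The total error is $O(1/D+D^2/J)+o(1)$, uniformly in the classifier.

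Finally, take $u_{ij}=\pm(-1)^{j-1}Q^{(J+1)j}$ on one block, and let $v$ and the other block vanish. Then $L=i$ and $a_i=\pm1$. This provides $g_1$ and $g_2$. ∎

**Proof of Theorem 5.** By (2) and Jensen's inequality,

$$\operatorname{Err}_\delta(h)^k\le\operatorname{Err}(h)\le1-(1-\operatorname{Err}_\delta(h))^k.$$

With $u=\inf\operatorname{Err}_\delta$, we get $\mathrm{OPT}\ge u^k$ and $\operatorname{Err}(h)\le1-(1-u-\tilde\eta(h))^k$. This proves the upper bound. It also bounds the bias by $1-(1-u)^k-u^k\le1-2^{1-k}$.

For the converse, choose $u_2<u_1<\epsilon^{1/k}$, both close to $\epsilon^{1/k}$. Define $\mu_1$ and $\mu_2$ by $e^{-p\mu_1}=u_1$ and $1-e^{-p\mu_2}=u_2$. The curves in Lemma 10 then have $e_i(p)=u_i$, $e_1(1)=u_1^k$ and $e_2(1)=1-(1-u_2)^k$. Lemma 9, with a small enough tolerance, gives the required model. At $\epsilon=2^{-k}$ its bias approaches $1-2^{1-k}$. ∎

### A.4 Well-Balanced Weights

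We use the following Berry–Esseen bound [2, Lemma 5]. If $x_j\sim\operatorname{Poisson}(\lambda_j)$ are independent, the distribution function of $w\cdot x$ is uniformly within $4(\max_jw_j^2/\sum_j\lambda_jw_j^2)^{1/2}$ of the Gaussian one with the same mean and variance. For $h\in\mathcal H_\kappa$ and $t\in\{p,1\}$, it gives

$$\Big|\mathbb P[h(x(t))\ne y\mid\tau,y]-\Phi(-\sqrt t\,z)\Big|\le\beta,\qquad z=\frac{y\sum_j\lambda^{(\tau)}_jw_j}{\big(\sum_j\lambda^{(\tau)}_jw_j^2\big)^{1/2}}. \tag{6}$$

**Lemma 11.** *Let $z_1,z_2$ be finitely supported real random variables, and let $\zeta>0$. There is a $\kappa$ such that, for all large $\lambda$, some equal-length model with five words is a $\zeta$-lock for $e_i(t)=\mathbb E\,\Phi(-\sqrt t\,z_i)$, with $g_1,g_2\in\mathcal H_\kappa$.*

*Proof.* Independently draw a uniform label $y$, the variables $z_1,z_2$, and indices $j_1,j_2$ uniform on $\{1,\dots,J\}$. Put $\sigma_i=Q^{-j_i}$, where $Q\ge2$. Words $A_i$ and $B_i$ have rates

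$$\tfrac12\big(\sigma_i^2\lambda\pm yz_i\sigma_i\sqrt\lambda\big),$$

and a filler brings the length to $\lambda$. Let $\Delta_i=x_{A_i}-x_{B_i}$ and $S_i=x_{A_i}+x_{B_i}$. The classifiers $g_i=\operatorname{sgn}\Delta_i$ belong to $\mathcal H_\kappa$ with $\kappa=Q^{2J}$.

Every linear score has the form $\omega\cdot\xi$, where

$$\omega=(u_1\sigma_1,\ u_2\sigma_2,\ v_1\sigma_1^2,\ v_2\sigma_2^2,\ v_0),\qquad 
\xi=\Big(\frac{\Delta_1}{\sigma_1\sqrt\lambda},\ \frac{\Delta_2}{\sigma_2\sqrt\lambda},\ \frac{S_1}{\sigma_1^2\lambda},\ \frac{S_2}{\sigma_2^2\lambda},\ \frac{|x|}\lambda\Big),$$

and the $u$'s and $v$'s do not depend on the topic. The zero score has correlation $0$, so assume $\omega\ne0$.

The ratio of any two nonzero $|\omega_l|$ is a constant times $Q$ raised to a nonconstant integer linear form in $(j_1,j_2)$. It lies in $(Q^{-1/2},Q^{1/2})$ with probability at most $1/J$. So with probability at least $1-10/J$, one $|\omega_l|$ is at least $\sqrt Q$ times each of the others. This *leading index* does not depend on $t$, $y$, $z_1$ or $z_2$.

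As $\lambda\to\infty$, the vector $\xi$ at time $t$ converges in law to

$$\big(tyz_1+\sqrt tN_1,\ tyz_2+\sqrt tN_2,\ t,\ t,\ t\big),$$

where $N_1,N_2$ are independent standard Gaussians. Hence the event $\min_l|\xi_l|>4Q^{-1/2}\max_l|\xi_l|$ has probability tending to $1$ as $\lambda\to\infty$ and then $Q\to\infty$. This event does not depend on the classifier, and on it the leading term determines the prediction.

A leading index $i\in\{1,2\}$ gives limiting correlation $\operatorname{sgn}(u_i)c_i(t)$, and any other leading index gives $0$. Take $\alpha_i=\operatorname{sgn}(u_i)\,\mathbb P[i\text{ leads}]$, and choose $J$, $Q$ and $\lambda$ large in that order. ∎

**Proof of Theorem 6.** Averaging (6) and using $\Phi(-z)\le R\,\Phi(-\sqrt p\,z)$ gives

$$\operatorname{Err}(h)\le R(\operatorname{Err}_\delta(h)+\beta)+\beta.$$

Since $\Phi(-\sqrt p\,z)=G(\Phi(-z))$, Jensen's inequality gives $\inf\operatorname{Err}_\delta\le\bar G(\mathrm{OPT}+\beta)+\beta$. Together with $R<2$, these prove the upper bound.

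Let $z^*>0$ attain $R$. The line $v\mapsto1-(1-v)/R$ lies above $G$ and touches it at $\Phi(-z^*)$ and at $1$. It therefore lies above $\bar G$, so the bias is at most $R-1+6\beta$. The point $1-R/2$ lies between the two points of contact, so $\bar G(1-R/2)=1/2$.

For the converse, the definition of $\bar G$ and continuity let us choose a finitely supported $z_1$ with $e_1(1)<\epsilon$ and with $e_1(p)$ arbitrarily close to $\bar G(\epsilon)$. Note that $e_1(p)\le\bar G(\epsilon)\le1/2$.

Take $u$ slightly below $e_1(p)$. Let $z_2$ equal $-z^*$ with probability $u/\Phi(\sqrt p\,z^*)<1$, and a large positive constant otherwise. As this constant grows, $e_2(p)\to u$ and $e_2(1)\to Ru$. Lemmas 9 and 11 give the required model. At $\epsilon=1-R/2$ its bias approaches $R-1$. ∎

**Proof of Proposition 7.** Let $f_1,f_2\in\mathbb R^3$ be orthonormal and orthogonal to $\mathbf 1$. The topic at $\theta\in\mathbb R^2$ has rates

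$$(\lambda/3)\mathbf 1+\sqrt{\lambda/3}\,(\theta_1f_1+\theta_2f_2).$$

For large $\lambda$ all rates exceed $\lambda/4$, so every nonzero $w$ gives a rule in $\mathcal H_4$. For a unit vector $w$, put $a_i=w\cdot f_i$ and $b=\sqrt{\lambda/3}\,w\cdot\mathbf 1$. By (6), its error at time $t$ on a topic with label $y$ is $\Phi(-\sqrt t\,y(a\cdot\theta+b))+o(1)$, uniformly in $w$. We call $y(a\cdot\theta+b)$ the margin.

Let $z$ be large, let $\phi$ be the Gaussian density, and set

$$z'=\sqrt\delta\,z/2,\qquad m'=\phi(z)/\phi(z'),\qquad m=\tfrac14\Phi\big(-\sqrt p\,(z+1/z)\big).$$

For each label $y$, place a *main* topic of mass $1$ at $y(z,2z)$, a topic of mass $m'$ at $y(z',-2z)$, and two *far* topics of mass $m$ each at $y(z,\pm2z^3)$. The total mass is $W\in[2,3]$. As $z\to\infty$, we have $m=\Theta(\Phi(-\sqrt p\,z))$ and $m'=o(m)$.

Let $X_i=f_i\cdot x/\sqrt{\lambda/3}$. Under topic $\theta$, the vector $X$ converges in law to $\mathcal N(\theta,I)$. The log-likelihood ratio of any $\theta$ against $0$ is $\theta\cdot X-\|\theta\|^2/2+o_P(1)$.

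Each of the four values of $\theta_2$ is shared by one positive and one negative topic. Their masses are chosen so that the difference of their weighted limiting densities has the sign of $X_1$. So the Bayes rule agrees with $\operatorname{sgn}X_1$ with probability tending to $1$. Since $m'\Phi(-z')\le\phi(z)/z'$, this rule has limiting error $O_\delta(\Phi(-z))$. Choose $z$ with $\Phi(-z)=c'\epsilon$, where $c'=c'(\delta)<1$ makes this error smaller than $\epsilon$.

On thinned documents, $\operatorname{sgn}X_2$ has limiting error at most

$$\big(2\Phi(-2\sqrt p\,z)+2m'+2m\big)/W<3m/W.$$

On the other hand, suppose that a classifier has positive margin on all four far topics. Then $2z^3|a_2|<a_1z\le z$. Its margin on one of the main topics is then at most $z+1/z$, so its dropout error is at least $4m/W-o(1)$.

Every near-minimizer of the dropout error must therefore have nonpositive margin on some far topic. Its error on whole documents is at least $m/(2W)-o(1)$. Finally, $m=\Theta(G(c'\epsilon))$, and $G(c'\epsilon)\ge c'G(\epsilon)$ by concavity. ∎
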